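\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ralg}{r_{f,\mathrm{alg}}}

\begin{document}
\title{General Bounds on Stable-Algorithm Thresholds\\ for Random CSPs via Dirichlet Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many random constraint satisfaction problems (CSPs) stay satisfiable far beyond the density at which known algorithms stop finding solutions. Bounds on the satisfiability threshold are available for all boolean constraint functions. The algorithmic threshold has mostly been studied one family of constraints at a time.

We relate the algorithmic threshold to a single eigenvalue. For a constraint function $f$ of arity $k$, let $\lambda(f)$ be the principal Dirichlet eigenvalue of its solution set in the hypercube. For every $f$ with $\lambda(f)$ below a universal constant, we give a stable, linear-time algorithm that satisfies all constraints with probability bounded away from zero at densities up to $c/\lambda(f)$. We also prove that every stable algorithm fails with high probability above $C\log^2k/\lambda(f)$. Here $c$ and $C$ are universal, and stable algorithms include local algorithms and low-degree polynomials. Our bounds further show that every constraint function violated with small probability $p$ has a gap between satisfiability and stable algorithms, of a factor at least of order $\log(1/p)/(\log\log(1/p))^2$.
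\end{abstract}

\section{Introduction}

Random constraint satisfaction problems (CSPs) are a standard test of what can be computed on typical inputs. With $n$ variables and $rn$ random constraints, there are two basic questions. Up to which density $r$ does a solution exist, and up to which density can one be found?

The answers appear to be far apart. Random $k$-SAT is satisfiable up to density about $2^k\log 2$ \cite{AP}. Unit clause propagation finds solutions up to order $2^k/k$ \cite{CF}, and the best known algorithm reaches about $2^k\log k/k$ \cite{CO}. Building on the overlap gap method \cite{GS,Wein}, Bresler and Huang \cite{BH} showed that low-degree polynomials fail a constant factor above this. There are also algorithms and barriers for perceptron constraints \cite{KR,BS,GKPX}, and Huang, Sellke and Sun \cite{HSS} describe the reach of Lipschitz algorithms on Gaussian perceptrons by a stochastic control problem. These analyses use the fact that a constraint is a clause or depends on a linear form. For general constraint functions, Jones et al.\ \cite{JMSS} treat approximate optimization at large density, where there are no solutions.

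Wei and Ermon \cite{WE} studied the existence question for an arbitrary constraint function $f$. They take a weight function $w$ that vanishes wherever $f$ does and has no Fourier coefficients of degree one. They prove satisfiability with constant probability when $r\sum_{S\neq\emptyset}\hat w(S)^2$ is small compared with $\hat w(\emptyset)^2$, and then optimize over $w$.

In this paper we show that the search question is governed by a similar optimization, in which each coefficient is charged by its degree:
\[
\lambda(f)=\min_w\frac{\sum_S|S|\,\hat w(S)^2}{\sum_S\hat w(S)^2}.
\]
The minimum is over all nonzero $w$ that vanish wherever $f$ does. \emph{For every $f$ of arity $k$ with $\lambda(f)$ below a universal constant, the threshold for stable algorithms is $1/\lambda(f)$, up to a factor $O(\log^2k)$.} No symmetry or monotonicity of $f$ is needed. The lower bound comes from a linear-time algorithm that satisfies every constraint, with probability bounded away from zero. On $k$-SAT itself, each of our two bounds is one logarithm weaker than the specialized result. When $\lambda(f)$ is large we still obtain bounds, but they need not be close.

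Fourier analysis enters both proofs. In the algorithm, each constraint steers its own variables while they are assigned in random order, and $\sum_S|S|\hat w(S)^2$ pays for the steering. Steering a boolean function by a change of measure is also the method of Eldan, Wigderson and Wu \cite{EWW}. Our main task is to make all constraints do it at once without a single conflict. For hardness, we select solutions along a path of correlated instances so that they look one-dimensional at every scale. A random constraint then rejects one of them with a probability given by a capacity, much as in hitting estimates for Markov chains \cite{BPP}. Multiscale families of solutions appear earlier in the branching overlap gap property \cite{HS22}, and we use an argument of Huang and Sellke \cite{HS25} to rule out constant success probability. Dirichlet eigenvalues of subsets of the hypercube have been used before to bound codes \cite{FT}.

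\section{Notation and Preliminaries}

A constraint function is a nonconstant map $f:\{-1,1\}^k\to\{0,1\}$. Its solution set is $U=\{u:f(u)=1\}$, and $p=1-|U|/2^k$ is its violation probability. Logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Random CSPs and Stable Algorithms}

An instance $\Phi$ of $C_f(n,rn)$ has $m=\lfloor rn\rfloor$ constraints with $k$ \emph{slots} each. Every slot independently receives a uniform variable in $[n]$ and a uniform sign. A constraint with variables $i_1,\dots,i_k$ and signs $s_1,\dots,s_k$ is satisfied by $\sigma\in\{-1,1\}^n$ if its vector of literals $(s_1\sigma_{i_1},\dots,s_k\sigma_{i_k})$ lies in $U$. This is the model used in the proofs of \cite{WE}. We fix $f$ and $r$ and let $n\to\infty$.

An algorithm maps an instance and an independent random seed to an assignment, or aborts. It \emph{solves} the instance if its output satisfies every constraint.

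\begin{definition}[Stable algorithm]
Obtain $\Phi'$ from $\Phi$ by resampling each sign independently with probability $K/n$, and run the algorithm on both with the same seed. The algorithm is \emph{stable} if, for all fixed $K,\varepsilon>0$,
\[
\Pr[\text{it solves both, and the outputs differ in more than $\varepsilon n$ places}]\to0 .
\]
We write $\ralg$ for the supremum of the densities at which some stable algorithm solves $C_f(n,rn)$ with probability not tending to zero.
\end{definition}

The definition restricts neither the running time nor the dependence on the underlying hypergraph. It covers local algorithms of bounded radius. It also covers coordinatewise randomized roundings of a polynomial map $P$ of degree $d=o(n)$ in the signs with $\E\|P\|^2=O(n)$, since $\E\|P(\Phi)-P(\Phi')\|^2\le (2dK/n)\E\|P\|^2$. It does not cover algebraic methods such as Gaussian elimination.

\subsection{Fourier Expansion and the Dirichlet Eigenvalue}

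Write $w=\sum_{S\subseteq[k]}\hat w(S)\chi_S$, where $\chi_S(u)=\prod_{i\in S}u_i$; see \cite{OD}. Let $\partial_iw$ be half the difference between the values of $w$ at $u_i=1$ and $u_i=-1$. For an integer $D\ge1$, put
\[
I(w)=\sum_S|S|\hat w(S)^2=\sum_i\E(\partial_iw)^2,\qquad I_D(w)=\sum_S\min\{|S|,D\}\,\hat w(S)^2 .
\]

\begin{definition}[Eigenvalue and capacity]
A \emph{weight function} is a nonzero $w:\{-1,1\}^k\to\mathbb R$ that vanishes outside $U$. Minimizing over weight functions, set
\[
\lambda(f)=\min_w\frac{I(w)}{\E w^2},\qquad \kappa_D(f)=\min_{w:\,\E w=1}I_D(w).
\]
\end{definition}

Equivalently, $k-2\lambda(f)$ is the largest adjacency eigenvalue of the subgraph of the hypercube induced on $U$. So $\lambda(f)$ is easy to compute from a truth table.

\begin{example}
For $3$-SAT this subgraph has largest eigenvalue $\sqrt7$, so $\lambda=(3-\sqrt7)/2$. For $k$-XORSAT it has no edges, so $\lambda=k/2$.
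\end{example}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Constraint function & Satisfiability & Lower bound on $\ralg$ & Upper bound on $\ralg$\\ \hline
$k$-SAT, $k$-NAESAT & $2^k$ & $2^k/k$ & $2^k\log^2k/k$\\
OR$_b\otimes$XOR$_a$ & $2^b$ & $2^b/(ab)$ & $2^b\log^2(ab)/(ab)$\\
TRIBES$_{a,b}$, $b=t2^a$ & $1/p$ & $1/(atp)$ & $\log^2(at)/(atp)$\\
$\sum_iu_i\ge-t\sqrt k$ & $1/p$ & $1/(t^2p)$ & $\log^2t/(t^2p)$\\
$k$-MAJ, $a$-MAJ$\otimes3$-MAJ & $1$ & $1$ & $1$\\
$k$-XORSAT & $1$ & $1/k$ & $1/\log k$\\ \hline
\end{tabular}
\caption{Orders of magnitude, up to universal constants, in the parameter ranges of Section~\ref{sec:examples}. The satisfiability column follows from \cite{WE}. The other two are proved here.}
\label{fig:bounds}
\end{figure}

\section{Main Results}

\begin{theorem}\label{thm:main}
There are universal constants $c_0,c,C>0$ such that every constraint function $f$ of arity $k$ with $\lambda(f)\le c_0$ satisfies
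\[
\frac{c}{\lambda(f)}\le\ralg\le\frac{C\log^2k}{\lambda(f)} .
\]
At every density $r\le c/\lambda(f)$, a stable linear-time algorithm solves $C_f(n,rn)$ with probability bounded away from zero.
\end{theorem}

Linear time means $O(n)$ elementary operations on real numbers. The implied constant and the success probability may depend on the fixed parameters, such as $f$ and $r$. Each half of Theorem~\ref{thm:main} follows from a statement that does not need $\lambda(f)$ to be small.

\begin{theorem}\label{thm:alg}
Let $w$ be a weight function for $f$ with values in $[0,1]$, and let $\mu=\E w^2$. Suppose that
\begin{equation}\label{eq:sym}
\sum_{j=1}^k\Big(\frac{\E[w^2u_j]}{\mu}\Big)^4\le\varepsilon_0:=10^{-9}
\qquad\text{and}\qquad
r\le\frac{c\,\mu}{I(w)\log^5(e/\mu)} .
\end{equation}
Then a stable linear-time algorithm solves $C_f(n,rn)$ with probability bounded away from zero.
\end{theorem}

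The first condition in \eqref{eq:sym} plays the part of the symmetrization requirement of \cite{WE}. It allows many small biases, as in majority.

\begin{theorem}\label{thm:hard}
For every constraint function $f$ and every integer $D\ge2$,
\[
\ralg\le\frac{C}{\log\big(1+\kappa_D(f)/\log^2D\big)} .
\]
\end{theorem}

The arity does not appear in Theorem~\ref{thm:hard}. This lets us show that a gap like the one in $k$-SAT is present for all constraints that are rarely violated, and for all noise-sensitive ones that are roughly balanced.

\begin{corollary}\label{cor:gap}
\emph{(a)} Let $f$ be any constraint function with $p$ below a universal constant. Then $C_f(n,rn)$ is satisfiable with probability bounded away from zero for $r<1/(8p)$, but
\[
\ralg\le\frac Cp\cdot\frac{(\log\log(1/p))^2}{\log(1/p)} .
\]
\emph{(b)} Consider a sequence of constraint functions with $p$ bounded away from $0$ and $1$, such that $\sum_{1\le|S|\le D}\hat f(S)^2\to0$ for every $D$. Then $\ralg\to0$, while from some point on the CSPs are satisfiable with constant probability at a fixed positive density.
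\end{corollary}

Part (b) bears on the use of constraints as hash functions \cite{ASE}. A constraint that decorrelates nearby assignments, as one wants from a hash, defeats stable solvers at low density.

\subsection{Connecting the Bounds with the Fourier Spectrum}

The eigenvalue can often be read from the spectrum of $f$ itself. Let
\[
H_D(f)=\sum_{S\ne\emptyset}\frac{\hat f(S)^2}{\min\{|S|,D\}} .
\]

\begin{lemma}\label{lem:spec}
We have $\kappa_D\ge p^2/H_D$, $\lambda\le\kappa_k$ and $\lambda\le I(f)/(1-p)$. If $\lambda\le1/2$, there is a weight function $v\ge0$ with $\E v=1$ and $\operatorname{Var}v\le I(v)\le2\lambda$.
\end{lemma}

\begin{proof}
A weight function of mean one satisfies $0=\E[w(1-f)]=p-\sum_{S\ne\emptyset}\hat w(S)\hat f(S)$. Cauchy--Schwarz gives $p^2\le I_D(w)H_D$. Such a function has $\E w^2\ge1$, so $\lambda\le\kappa_k$. The third bound comes from $w=f$.

For the last claim, take a minimizer for $\lambda$. Passing to its absolute value does not increase $I$, so there is a minimizer $v\ge0$ of mean one. Then $\operatorname{Var}v\le I(v)=\lambda(1+\operatorname{Var}v)$, which gives $\operatorname{Var}v\le1$ and $I(v)\le2\lambda$.
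\end{proof}

In particular, suppose that the spectrum lives at one scale $D\ge2$, in the sense that
\begin{equation}\label{eq:scale}
I(f)\le CpD\qquad\text{and}\qquad\sum_{S\neq\emptyset}\hat f(S)^2/|S|\le Cp/D .
\end{equation}
If $pD\le c$, then $\lambda\le CpD$ and $\kappa_D\ge cpD$. Hence $\ralg$ lies between $c/(pD)$ and $C\log^2D/(pD)$.

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Let $y=(\hat f(\{j\}))_j$ and $B=\E[f(u)uu^T]$. If $B$ is invertible, put $z=1-p-y^TB^{-1}y$. By \cite[Theorem 1 and Lemma 1]{WE}, the CSP is satisfiable with probability bounded away from zero for $r<z/(2(1-z))$.

(a) For a unit vector $v$, Cauchy--Schwarz gives $\E[(1-f)\langle v,u\rangle^2]\le\sqrt{3p}\le1/2$. So the eigenvalues of $B$ are at least $1/2$. As $\|y\|^2\le p$, we get $z\ge1-3p$, which proves the first claim.

Next take $D=\lfloor\log(1/p)/4\rfloor$. By hypercontractivity \cite[Chapter 9]{OD}, the Fourier weight of $1-f$ up to degree $D$ is at most $3^D\|1-f\|_{4/3}^2=3^Dp^{3/2}\le p/D$. Thus $H_D\le2p/D$ and $\kappa_D\ge pD/2$. Apply Theorem~\ref{thm:hard}.

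(b) Here $y\to0$, and $B$ differs from $1-p$ times the identity by $o(1)$ in Frobenius norm. So $z=1-p-o(1)$. For fixed $D$ we have $H_D\le1/D+o(1)$, so $\kappa_D\ge p^2D-o(1)$. Apply Theorem~\ref{thm:hard} and let $D\to\infty$.
\end{proof}

\subsection{Constraint Functions in Figure \ref{fig:bounds}}\label{sec:examples}

We take $k$ and, where it appears, $t$ larger than a universal constant. In the first two items, draw $S$ with probability $\widehat{(1-f)}(S)^2/p$. Then \eqref{eq:scale} says that $\E|S|\le CD$ and $\E[1/|S|;S\neq\emptyset]\le C/D$. To check this, use $1/x\le2/(1+x)$ for $x\ge1$, and $\E[1/(1+X)]\le1/\E X$ for binomial $X$.

\begin{enumerate}
\item OR$_b\otimes$XOR$_a$ is the disjunction of $b$ parities on disjoint blocks of size $a$. Each block lies in $S$ or misses it, independently with equal probability. So \eqref{eq:scale} holds with $D=ab$ and $p=2^{-b}$. We assume $ab\le c2^b$. The case $a=1$ is $k$-SAT. For $k$-NAESAT, $S$ is a uniform set of even size and $D=k$.

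\item TRIBES$_{a,b}$ is the disjunction of $b=t2^a$ conjunctions on disjoint blocks of size $a$. The set $S$ meets each block independently with probability $2^{-a}$, and then in a uniform nonempty subset. Given that it meets $j$ blocks, $|S|$ dominates $\mathrm{Bin}(ja,1/2)$. So \eqref{eq:scale} holds with $D=\lceil at\rceil$. We assume $atp\le c$.

\item For the constraint $Z\ge-t$, where $Z=\sum_iu_i/\sqrt k$, take $k$ large in terms of $t$ and $w=\min\{1,t(Z+t)_+\}$. The central limit theorem gives $I(w)\le Ct^2p$ and $\E w^2\ge1/2$. The upper bound is Corollary~\ref{cor:gap}(a).

\item For majority, take $w=\min\{1,Z_+\}$. Then $I(w)\le1$ and $\mu\ge c$. By symmetry and Parseval's identity, the sum in \eqref{eq:sym} is at most $C/k$. For a majority of $a$ majorities of three, form $Z$ from the block majorities. The upper bound is the first moment bound.

\item For $k$-XORSAT, take $w=f$ in Theorem~\ref{thm:alg}, and use $\kappa_k\ge k$ in Theorem~\ref{thm:hard}.
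\end{enumerate}

\section{Proof Strategy}

Both halves reduce to statements about a single constraint. We give the reductions here, and prove Lemmas~\ref{lem:protocol}, \ref{lem:run} and \ref{lem:select} in the appendices.

\subsection{Steering One Constraint}

For a partial assignment $\rho\in\{-1,1,*\}^k$ with a free coordinate $i$, let $\rho^{i\pm}$ be the result of setting $u_i=\pm1$. A constraint has two means of protecting itself. It can ask that a coordinate be biased, or it can take coordinates for itself and fix them at once.

\begin{definition}[Protocol]
A \emph{protocol} for $f$ has a set of partial assignments called \emph{resting states}, including the empty one. For each resting $\rho$ and free $i$, it specifies a \emph{request} $\beta(\rho,i)\in[-1/8,1/8]$. For each sign it also specifies a \emph{reply}, which is a random resting state extending $\rho^{i\pm}$. The extra coordinates fixed by the reply are \emph{claimed}. Every resting $\rho$, and every such $\rho^{i\pm}$, must have a completion in $U$.
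\end{definition}

A protocol defines a Markov chain started from the empty assignment. At rate one, each free coordinate $i$ receives a value with mean $\beta(\rho,i)$, and the reply follows immediately. Let $P_\tau$ be the law at time $\tau$. Let $\ell(\rho,i)$ be the expected number of claims in this transition. The \emph{cost} of the protocol is
\[
\sup_{\tau\ge0}\ e^{\tau}\sum_\rho P_\tau(\rho)\sum_{i\text{ free}}\big(\beta(\rho,i)^2+\ell(\rho,i)\big).
\]
The factor $e^\tau$ is there because only a fraction $e^{-\tau}$ of the variables will be left to serve the constraints at time $\tau$.

\begin{example}
Unit clause propagation for $k$-SAT makes no requests, and claims the last literal when all the others are false. Its cost is of order $k2^{-k}$.
\end{example}

\begin{lemma}\label{lem:protocol}
If a weight function $w$ has values in $[0,1]$ and satisfies the first condition in \eqref{eq:sym}, then $f$ has a protocol of cost at most $C\,I(w)\log^5(e/\mu)/\mu$.
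\end{lemma}

A natural attempt is to sample $u$ with density $w^2/\mu$, and to claim a coordinate when its conditional bias becomes large. This gives no evident control of \emph{when} the claims occur, and simultaneous claims by many constraints would conflict. We instead use a potential that pushes the state away from large biases, and pay for its concavity with occasional early claims.

\begin{lemma}\label{lem:run}
If $f$ has a protocol of cost at most $1/(100r)$, then a stable linear-time algorithm solves $C_f(n,rn)$ with probability bounded away from zero.
\end{lemma}

\subsection{Bounding the Probability of Many Nearby Solutions}

Fix $K$ and let $T=2\lceil n/K\rceil$. Starting from a random instance $\Phi_0$, form $\Phi_1,\dots,\Phi_T$ by resampling each sign with probability $K/n$ at every step. A \emph{point} is a pair $x=(t,\sigma)$ with $0\le t\le T$. It is a \emph{solution} if $\sigma$ satisfies $\Phi_t$. We use the metric
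\[
d\big((t,\sigma),(t',\sigma')\big)=\frac{K|t-t'|+|\{i:\sigma_i\ne\sigma'_i\}|}{n}.
\]

\begin{lemma}\label{lem:bessel}
Let $X$ be a fixed nonempty set of points of diameter at most $1/2$. Suppose that
\begin{equation}\label{eq:energy}
\frac1{|X|^2}\sum_{x,x'\in X}e^{-j\,d(x,x')}\le\frac{A}{\min\{j,D\}}\qquad\text{for all }j\ge1 .
\end{equation}
Then all points of $X$ are solutions with probability at most $(1+\kappa_D/A)^{-m}$.
\end{lemma}

\begin{proof}
The $m$ constraints evolve independently, so consider one of them. Let $u^x$ be its vector of literals at $x$. For two points at relative Hamming distance $h$, the pairs $(u^x_i,u^{x'}_i)$, $i\in[k]$, are independent with uniform marginals. Their correlation is
\[
(1-K/n)^{|t-t'|}(1-2h)\in[0,e^{-d(x,x')}].
\]
So the variables $Y_S=|X|^{-1}\sum_x\chi_S(u^x)$ are orthogonal. Also $Y_\emptyset=1$, and $0<\E Y_S^2\le A/\min\{|S|,D\}$ for $S\ne\emptyset$.

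Let $E$ be the event that $u^x\in U$ for all $x\in X$, and assume $\Pr[E]>0$. Let $w$ be the density of $u^x$ given $E$, where $x$ is uniform in $X$. This is a weight function of mean one, and $\E[Y_S1_E]=\Pr[E]\,\hat w(S)$. By Bessel's inequality,
\[
\Pr[E]\ge\sum_S\frac{\E[Y_S1_E]^2}{\E Y_S^2}\ge\Pr[E]^2\Big(1+\frac{I_D(w)}A\Big)\ge\Pr[E]^2\Big(1+\frac{\kappa_D}A\Big).\qedhere
\]
\end{proof}

Condition \eqref{eq:energy} needs points that are spread out. A union bound needs points that are close together, so that they have a short description. Every long path contains a set with both properties.

\begin{lemma}\label{lem:select}
Consider a finite sequence in a metric space with consecutive distances at most $1$ and diameter greater than $R\ge1$. It contains points $y_1,\dots,y_N$, in some order, such that:
\begin{enumerate}
\item[(i)] $R/16\le N\le R$, and all the points are within distance $R$ of $y_1$;
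\item[(ii)] every ball of radius $s\ge1$ contains at most $13s$ of them;
\item[(iii)] the distances $d_i$ from $y_i$ to $\{y_1,\dots,y_{i-1}\}$ satisfy $d_i\ge1$ and $\sum_{i\ge2}d_i\le32R(1+\log R)$.
\end{enumerate}
\end{lemma}

\subsection{Proving the Main Theorems}

Theorem~\ref{thm:alg} is the combination of Lemmas~\ref{lem:protocol} and~\ref{lem:run}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $R=\max\{1,D/(10\log^2D)\}$. Call a tuple of points \emph{regular} if it satisfies (i)--(iii) for the metric $D\cdot d$. We first show that regular tuples of solutions are exponentially unlikely.

A regular tuple has $d$-diameter at most $1/2$, because either $N=1$ or $R\le D/4$. For one of its points $x$ and $1\le j\le D$, property (ii) gives
\[
\sum_{x'}e^{-j\,d(x,x')}\le\int_0^\infty\frac jD\,e^{-js/D}\cdot13(1+s)\,ds\le\frac{26D}j .
\]
The left side decreases in $j$, and $N\ge R/16$. So \eqref{eq:energy} holds with $A=C\log^2D$.

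Now count the regular tuples. There are only polynomially many choices for the times, the distances $d_i$ and the indices of the nearest earlier points. There are $2^n$ choices for the first assignment. The $i$th assignment lies in a given Hamming ball of radius $nd_i/D$, which has at most $(eD/d_i)^{nd_i/D}\le(eD)^{nd_i/D}$ elements. By (iii) and the choice of $R$, there are at most $e^{C_1n}$ regular tuples for large $n$, with $C_1$ universal. Suppose that
\begin{equation}\label{eq:dense}
r\log(1+\kappa_D/A)\ge C_1+2 .
\end{equation}
By Lemma~\ref{lem:bessel}, for each fixed $K$ and large $n$, a regular tuple of solutions exists with probability at most $e^{-n}$.

Suppose that a stable algorithm succeeds with probability at least $\delta>0$ for infinitely many $n$. Run it on $\Phi_0,\dots,\Phi_T$ with one seed. Call a step \emph{good} if both of its instances are solved and the outputs differ in at most $n/(2D)$ places. The resampling operator is positive semidefinite and fixes constants, so both instances are solved with probability at least $\delta^2$. By stability, a step is good with probability at least $\delta^2/2$.

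As in \cite{HS25}, good steps are positively correlated. Fix the seed and the variable of each slot. Let $M$ be the transition matrix on sign vectors, with the entries of steps that are not good replaced by zero. Let $v$ be the constant unit vector. Since $M$ is symmetric and $T$ is even, the spectral theorem and Jensen's inequality give $\langle v,M^Tv\rangle\ge\langle v,Mv\rangle^T$, where $M^T$ is the $T$th power. The left side is the conditional probability that all steps are good. Averaging and using Jensen's inequality again, all steps are good with probability at least $(\delta^2/2)^T$. For large $K$ this exceeds $e^{-n}$.

When all steps are good, the outputs form a sequence of solutions. In the metric $D\cdot d$, its steps have length at most $1$ and its diameter is at least $2D>R$. Lemma~\ref{lem:select} then gives a regular tuple of solutions, a contradiction. So all stable algorithms fail under \eqref{eq:dense}. The theorem follows, since $\log(1+x/C)\ge C^{-1}\log(1+x)$ for $C\ge1$.
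\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For small $c_0$ we have $k\ge2$. The upper bound is Theorem~\ref{thm:hard} with $D=k$, using $\kappa_k\ge\lambda$.

For the lower bound, take $v$ from Lemma~\ref{lem:spec} and put $w=\min\{v,1\}$. Then $I(w)\le2\lambda$ and
\[
\E(1-w^2)^2\le4\E(1-v)^2\le8\lambda .
\]
So $\mu\ge1/2$, and Parseval's identity gives $\sum_j\E[w^2u_j]^2\le8\lambda$. The sum in \eqref{eq:sym} is therefore at most $(32\lambda)^2\le\varepsilon_0$. Apply Theorem~\ref{thm:alg}.
\end{proof}

\section{Conclusion}

For every boolean constraint function with a small Dirichlet eigenvalue, that eigenvalue locates the threshold for stable algorithms within a factor $O(\log^2k)$. Weighting solutions, which was introduced to prove that they exist, thus also says when stable algorithms can find them.

Two questions remain. One is to remove the logarithms. The results for $k$-SAT suggest that, for rarely violated constraints whose spectrum lives at one scale $D$, the threshold has order $\log D/\lambda(f)$. The other is to understand large $\lambda(f)$, where our bounds are far apart even for parity.

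\appendix
\section{Appendix: Constructing the Protocol}

We prove Lemma~\ref{lem:protocol}. Put $\theta=1/(5\log(e/\mu))$ and $q=1+5\theta\in(1,2]$. Let $\E_\rho$ denote the average over completions of $\rho$, and let $g=g(\rho)=\E_\rho w^2$. For free $j$, let $I_j(\rho)=\E_\rho(\partial_jw)^2$. When $g>0$, define
\[
y_j=\frac{\E_\rho[w^2u_j]}{g}\quad(j\text{ free}),\qquad \xi=\sum_{j\text{ free}}y_j^4,\qquad L=\frac{g^{-\theta}}\theta .
\]
Then $g(\rho^{j\pm})=g(1\pm y_j)$ and $L\ge\max\{1/\theta,\log(e/g)\}$.

Call $\rho$ \emph{calm} if $g>0$ and $\xi\le\varepsilon_0$. The resting states are those with $g>0$ and $\xi<2\varepsilon_0$. In a resting state $|y_j|\le1/100$ for all free $j$, so the required completions in $U$ exist. The empty assignment is calm by hypothesis.

\subsection{Two Estimates}

Let $Z=\langle v,u\rangle$, where $v$ is a unit vector on the free coordinates. Then $\E_\rho e^{Z^2/4}\le\sqrt2$. Jensen's inequality for the density $w^2/g\le1/g$ gives
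\begin{equation}\label{eq:subg}
\E_\rho[w^2Z^2]\le4gL,\qquad\text{and hence}\qquad\sum_jy_j^2\le4L .
\end{equation}

Fix a free $i$, and put $z_j=\E_\rho[w^2u_iu_j]/g$ for free $j\ne i$. Let $w_\pm$ be the values of $w$ at $u_i=\pm1$. Then $\partial_i(w^2)=(w_++w_-)\partial_iw$ and $(w_++w_-)^2\le2(w_+^2+w_-^2)$. If $v_i=0$, Cauchy--Schwarz gives
\[
g\,|\langle v,z\rangle|=|\E_\rho[\partial_i(w^2)Z]|\le2\sqrt{I_i(\rho)\,\E_\rho[w^2Z^2]} .
\]
The same computation with $1$ in place of $Z$ bounds $g|y_i|$. Therefore
\begin{equation}\label{eq:eta}
|y_i|\le\eta\quad\text{and}\quad\|z\|_2\le\eta,\qquad\text{where }\eta^2=16L\,I_i(\rho)/g .
\end{equation}

\subsection{Resets}

A \emph{reset} from a state with $g>0$ repeats the following until the state is calm. Claim the first coordinate $j$ that maximizes $|y_j|$, and set it to $\pm1$ with probability $(1\pm y_j)^q/(2M_q)$. Here
\[
M_t=\tfrac12\big((1+y_j)^t+(1-y_j)^t\big).
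\]
This keeps $g$ positive. It ends because a full assignment with $g>0$ is calm.

At each claim, \eqref{eq:subg} gives $y_j^2\ge\xi/(4L)\ge\varepsilon_0/(4L)$. The binomial series gives
\begin{equation}\label{eq:gain}
M_q\ge1+2\theta y_j^2\ge1+\frac{\varepsilon_0}{2L^2},\qquad M_{1-\theta}\le1-\frac{\theta y_j^2}4 .
\end{equation}
A claim multiplies $g^{-\theta}$ in expectation by $M_{q-\theta}/M_q$. As $M_t$ is log-convex in $t$ and $M_1=1$, this ratio is at most $M_{1-\theta}$. So each claim lowers $g^{-\theta}$ by at least $\varepsilon_0\theta^2/16$ in expectation. It follows that a reset makes at most $CL^2$ claims in expectation, with $L$ taken at its starting state.

\subsection{Requests and Replies}

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ up to $\varepsilon_0$, is positive below $2\varepsilon_0$ and vanishes from $2\varepsilon_0$ on. Define
\[
G(\rho)=g^q\psi(\xi)^2,\qquad V(\rho)=g^q\Big(1+\frac{\varepsilon_0}{2L^2}1_{\{\rho\text{ not calm}\}}\Big).
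\]
Fix a resting $\rho$ and a free $i$. For a number $\pi\in[0,1]$ chosen below, put
\[
W_\pm=(1-\pi)G(\rho^{i\pm})+\pi V(\rho^{i\pm}),\qquad\beta(\rho,i)=\frac{W_+-W_-}{W_++W_-}.
\]
On receiving $\pm1$, the constraint resets with probability $\pi V(\rho^{i\pm})/W_\pm$. Otherwise it stays at $\rho^{i\pm}$. It can stay only if $G(\rho^{i\pm})>0$, so every reply is a resting state.

We choose $\pi$ so that
\begin{equation}\label{eq:three}
\frac{W_++W_-}2\ge G(\rho),\qquad|\beta|\le\frac18,\qquad G(\rho)(\beta^2+\ell)\le Cg^q\eta^2L^4 .
\end{equation}
Write $\psi_0=\psi(\xi(\rho))$, and let $c_1\le1$ be a small universal constant. The values of $g^q$ and $L$ at $\rho^{i\pm}$ are within $3\%$ of those at $\rho$.

\emph{Case 1: $\eta L\ge c_1\psi_0$.} Take $\pi=1$. The first inequality follows from convexity of $x^q$, and the second from $|y_i|\le1/100$. For the third,
\[
G(\rho)(\beta^2+\ell)\le Cg^q\psi_0^2L^2\le Cg^q\eta^2L^4 .
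\]

\emph{Case 2: $\eta L<c_1\psi_0$.} At $\rho^{i\pm}$, the bias of coordinate $j$ is $(y_j\pm z_j)/(1\pm y_i)$. For $|t|\le1$, let
\[
\zeta(t)=\frac{\sum_{j\ne i}(y_j+tz_j)^4}{(1+ty_i)^4}+(1-t^2)y_i^4,\qquad F(t)=(1+ty_i)^q\,\psi(\zeta(t))^2 .
\]
Then $G(\rho)=g^qF(0)$ and $G(\rho^{i\pm})=g^qF(\pm1)$. H\"older's inequality and \eqref{eq:eta} give $|\zeta'|\le C\eta$ and $|\zeta''|\le C\eta^2$. As $\eta\le\psi_0$, this implies $\psi(\zeta(t))\le C\psi_0$. Hence $|F'|\le C\psi_0\eta$ and $|F''|\le C\eta^2$, and so
\[
|G(\rho^{i+})-G(\rho^{i-})|\le Cg^q\psi_0\eta,\qquad\frac{G(\rho^{i+})+G(\rho^{i-})}2\ge G(\rho)-Cg^q\eta^2 .
\]
These constants do not depend on $c_1$.

Take $\pi=C_2\eta^2L^2$, with $C_2$ large. If both $\rho^{i\pm}$ are calm, then $W_\pm=g^q(1\pm y_i)^q$, and the first inequality of \eqref{eq:three} holds by convexity. Otherwise $V-G\ge cg^q/L^2$ at one of them, and $V\ge G$ at the other. The first inequality then holds by the choice of $C_2$.

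Now choose $c_1$ small, so that $\pi\le1$. Since $\pi\le C_2\psi_0\eta L$, we have $|W_+-W_-|\le Cg^q\psi_0\eta L$. Thus
\[
|\beta|\le C\eta L/\psi_0\le Cc_1\le1/8,\qquad G(\rho)\beta^2\le Cg^q\eta^2L^2 .
\]
The total probability of a reset is $\pi(V(\rho^{i+})+V(\rho^{i-}))/(W_++W_-)\le2\pi g^q/G(\rho)$. So $G(\rho)\ell\le Cg^q\pi L^2$, which completes \eqref{eq:three}.

By the choice of $q$, we have $g^q\eta^2L^4=16\theta^{-5}I_i(\rho)$. In both cases, therefore,
\begin{equation}\label{eq:local}
G(\rho)\big(\beta(\rho,i)^2+\ell(\rho,i)\big)\le C\theta^{-5}I_i(\rho).
\end{equation}

\subsection{Bounding the Cost}

We compare the protocol's chain with a \emph{fair chain} that has the same clocks. In the fair chain, coordinate $i$ receives a fair value, and a reset follows with probability $\pi$. A fair reset selects coordinates by the same rule, but gives them fair values and also stops if $g=0$. Transitions out of states that are not resting involve no reset. Let $P^0_\tau$ be the law of this chain.

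Consider a transition of the protocol from $\rho$ to $\rho'$, and let $\overline W=(W_++W_-)/2$. Without a reset, its probability is $G(\rho')/\overline W$ times its fair probability. With a reset, the ratio is
\[
\frac{V(\rho^{i\pm})}{\overline W}\cdot\frac{g(\rho')^q}{g(\rho^{i\pm})^q}\prod_{\text{claims}}\frac1{M_q}\le\frac{G(\rho')}{\overline W}.
\]
Here we used \eqref{eq:gain} for the first claim, if there is one, and the fact that $\rho'$ is calm. By \eqref{eq:three}, both ratios are at most $G(\rho')/G(\rho)$. Multiplying along trajectories gives
\[
P_\tau(\rho)\le\mu^{-q}\,G(\rho)\,P^0_\tau(\rho).
\]

The fair chain can be generated by revealing the coordinates of a uniform vector $u$ that is independent of the clocks. Coordinate $i$ is free only if its own clock has not rung. So
\[
\sum_{\rho:\,i\text{ free}}P^0_\tau(\rho)I_i(\rho)=\E\big[(\partial_iw(u))^2\,1_{\{i\text{ free at time }\tau\}}\big]\le e^{-\tau}\,\E(\partial_iw)^2 .
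\]
Together with \eqref{eq:local}, these bounds show that the cost is at most $C\theta^{-5}\mu^{-q}I(w)$. Since $\mu^q\ge\mu/e$, Lemma~\ref{lem:protocol} follows. \qed

\section{Appendix: Remaining Proofs}

\subsection{Proof of Lemma \ref{lem:run}}

The analysis is by rounds and fluid limits, as for unit clause algorithms \cite{Ach}. In this subsection, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the protocol, on $r$ and on $K$. Let $\varepsilon=\min\{1/2,1/(4rk^2)\}$.

\paragraph{The algorithm.}
Order the variables uniformly at random. The first stage runs in rounds for as long as the number $n'$ of unassigned variables exceeds $\varepsilon n$. Between rounds, the literals of each constraint form a resting state. Let $N_\rho$ count the constraints in state $\rho$, and let $\nu_\rho=N_\rho/n'$. The sums below run over resting $\rho$ and free $i$.

A round aborts at once if the \emph{load} $\sum\nu_\rho(\beta^2+\ell)$ exceeds $1/50$. Otherwise, set
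\[
\phi(\rho,i)=\arcsin\big(4\beta(\rho,i)\big),\quad h=\sum\nu_\rho(1-\cos\phi),\quad b=\sum\nu_\rho\ell,\quad\alpha=\frac{e^h}{4(1-b)} .
\]
Since $h\le16/50$ and $b\le1/50$, we have $\alpha\le1$. Take the first unassigned variable. Let $s_1,s_2,\dots$ be the signs of its slots, and let $\phi_1,\phi_2,\dots$ be their angles. Give it a random value with mean
\[
\alpha\sin\Big(\sum_as_a\phi_a\Big).
\]
Each of its slots is now \emph{hit}. A constraint that is hit replies according to the protocol, and its claims join a queue. Executing a claim sets the variable of the claimed slot so that the literal has the chosen value. This hits all other slots of that variable. The round ends when the queue is empty. If a constraint is hit twice in one round, we have a \emph{collision} and abort. Any conflict between claims causes a collision.

In the second stage, the free slots form a bipartite multigraph between variables and constraints. Abort unless it is a forest. Root each tree at its lowest-numbered variable, set that variable to $1$, and work outwards. Each constraint has one slot set by its parent, and takes the first completion in $U$. This exists by the definition of a protocol. A run that does not abort thus solves the instance in $O(n)$ operations.

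\paragraph{One round.}
We expose the slots of a variable only when it is assigned. Between rounds, the free slots then have independent uniform signs and independent uniform unassigned variables.

Each value has probability at least $7/16$ under a request. So the expected numbers of claims in the two replies add up to at most $3\ell$. While at least $n'/4$ variables remain, each free slot belongs to the next exposed variable with probability at most $4/n'$. The round is therefore dominated by a branching process with mean offspring at most $12/50$ and bounded exponential moments. Its \emph{size}, the number of variables and constraints involved, has a uniform exponential tail. A collision has probability $O(1/n)$. Up to $o(1)$ errors, uniformly in the state, expectations for the round agree with those for the branching process in which each variable hits a $\mathrm{Poisson}(\nu_\rho)$ number of slots of each type $(\rho,i)$.

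In that process, hits caused by claims deliver fair values. By symmetry of the signs, a slot of the first variable receives a literal with mean
\[
\alpha\sin\phi\cdot\E\prod_{\text{other slots}}\cos\phi_a=4\alpha\beta e^{-h}=\frac\beta{1-b}.
\]
Write $\ell^0+x\ell^1$ for the expected number of claims after a value of mean $x$, so that $\ell=\ell^0+\beta\ell^1$. The expected number $J$ of variables in the round satisfies
\[
J=1+J\sum\nu_\rho\ell^0+\frac1{1-b}\sum\nu_\rho\beta\ell^1 .
\]
The unique solution is $J=1/(1-b)$. So type $(\rho,i)$ is hit $J\nu_\rho$ times in expectation, and the mean value over these hits is exactly $\beta(\rho,i)$. Let $Q$ be the generator of the protocol's chain, and regard $N$ as a row vector. We have shown that
\begin{equation}\label{eq:drift}
\E\,\Delta N=J\,NQ/n'+o(1),\qquad\E\,\Delta n'=-J+o(1).
\end{equation}

\paragraph{Success probability.}
Consider the modified chain in which every round is conditioned to have no collision. The tail bound and \eqref{eq:drift} still hold. The true probability of a collision-free trajectory is at least $(1-O(1/n))^n=\Omega(1)$ times its modified probability, and is at most its modified probability.

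Let $\tau=\log(n/n')$. By \eqref{eq:drift}, the vector $Ne^{-\tau Q}$ has drift $o(1)$ per round, and its increments have bounded second moments. There are at most $n$ rounds. By Doob's inequality, with high probability in the modified chain,
\[
N=mP_\tau+o(n)
\]
throughout the first stage. The load is then at most $1/100+o(1)$ by the bound on the cost, so the first stage is completed.

Under $P_\tau$, two given coordinates are both free with probability at most $e^{-2\tau}$. Let $k_a$ be the number of free slots of constraint $a$ at the end of the stage. Then
\[
x:=\frac1{n'}\sum_ak_a(k_a-1)\le rk^2\varepsilon+o(1)\le\frac13 .
\]
The expected number of cycles, including double edges, is at most $\sum_{j\ge1}x^j/(2j)\le1/4$. So the algorithm succeeds with probability $\Omega(1)$. The remaining graph is also subcritical, so with high probability its components have size $O(\log n)$.

\paragraph{Stability.}
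The seed consists of the order of the variables and one uniform number in $[0,1]$ for each variable and each slot. A variable that starts a round gets its value by comparing its number with a threshold. A slot's number decides the reply when that slot is hit.

Run the algorithm on $\Phi$ and $\Phi'$ side by side. Step $t$ of a run is the round started by the $t$th variable in the order, and is empty if that variable is already assigned. Stop when either run aborts or ends its first stage. Initially, \emph{mark} the constraints that have a resampled sign. Call a step \emph{bad} if the runs do not perform it identically. After a bad step, mark all variables and constraints involved in it in either run. Unmarked objects have the same state in both runs. Let $M_t$ count the marked objects, and $B_t$ the bad steps, up to step $t$.

Condition on both histories, and suppose that $M_t\le\varepsilon n/2$. A variable assigned in only one run is marked, and so are all constraints containing it. The slots exposed in neither run are independent and uniform over the variables unassigned in both. Step $t+1$ can be bad only in one of three ways:
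\begin{enumerate}
\item its starting variable is marked;
\item the round of the first run hits a marked constraint;
\item neither of these occurs, but the starting variable's number falls between the two thresholds.
\end{enumerate}
Each has probability $O(M_t/n)$. For the first, the starting variable is uniform among at least $\varepsilon n$ candidates. For the second, the round is dominated by the branching process above until such a hit occurs. For the third, the thresholds differ only through $\alpha$, which is Lipschitz in $\nu$. The bound is trivial when $M_t>\varepsilon n/2$. Hence
\[
\E B_{t+1}-\E B_t=O(\E M_t/n).
\]

The exponential tail of the round sizes gives $\E M_t\le O(1)+2a\,\E B_t+O(ne^{-\Omega(a)})$ for every $a>0$. Put $x_t=(1+\E B_t)/(4n)\le1/2$, and take $a$ proportional to $\log(1/x_t)$. Then $\E M_t=O(nx_t\log(1/x_t))$, and so
\[
\log(1/x_{t+1})\ge(1-O(1/n))\log(1/x_t).
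\]
Since $x_0=1/(4n)$, we get $\E M_n\le n^{1-\Omega(1)}$.

When one run ends its first stage, the other needs at most $M_n$ further rounds. With high probability each has size $O(\log n)$. The second stage treats components separately by a fixed rule, so it agrees on every component that contains no discrepancy. Outside an event of probability $o(1)$, two successful runs therefore differ in $O(M_n\log^2n)=o(n)$ places. \qed

\subsection{Proof of Lemma \ref{lem:select}}

All balls are closed, and $X$ denotes the set of points chosen so far. We define a recursive procedure $\mathrm{Fill}(x,a)$. It takes a point $x$ of the sequence and a radius $a\in[1,R]$ such that $B(x,a)$ contains no chosen point. It first chooses $x$. Then, while fewer than $a/16$ points have been chosen during this call and its subcalls, it does the following.
\begin{enumerate}
\item Find a point $y\in B(x,a/2)$ of the sequence with
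\begin{equation}\label{eq:sparse}
|X\cap B(y,s)|\le s/2\qquad\text{for all }0\le s\le a/2 .
\end{equation}
\item Call $\mathrm{Fill}(y,a')$ with $a'=d(y,X)/2$.
\end{enumerate}
The loop runs only if $a>16$. Then \eqref{eq:sparse} gives $d(y,X)\ge2$, while $d(y,X)\le d(y,x)\le a/2$. So $1\le a'\le a/4$. By induction, a call chooses between $a/16$ and $a$ points, all in $B(x,a)$.

We must show that $y$ exists. Suppose it does not. Then every point $y\in B(x,a/2)$ of the sequence has a radius $s_y\le a/2$ with $n_y:=|X\cap B(y,s_y)|>s_y/2$. These $n_y\ge1$ points lie in $B(x,a)$, so they were chosen in the present call. Their distances from $x$ lie in the interval
\[
J_y=[d(x,y)-2n_y,\ d(x,y)+2n_y].
\]
The sequence passes through $x$, leaves $B(x,a/2)$ and has steps of length at most $1$. So these intervals cover $[0,a/2]$. A minimal subcover covers each real number at most twice. Summing over it gives $a/2\le4\sum n_y<8\cdot a/16$, a contradiction.

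Now run $\mathrm{Fill}(y_1,R)$ from any point $y_1$ of the sequence, and list the points in the order chosen. Property (i) has been shown.

For (iii), each $d_i$ is twice the radius of the call centered at $y_i$. Calls with radii in the same range $[4^j,4^{j+1})$ are not nested, so they choose disjoint sets of points. Their radii therefore add up to at most $16N\le16R$. There are at most $1+\log R$ such ranges.

For (ii), fix a ball of radius $s\ge1$. We may assume that $R\ge8s$ and that the ball contains at least two chosen points. Let $y$ be the last point chosen in it. Consider the nested calls $(x_0,a_0),\dots,(x_l,a_l)$ leading to $x_l=y$, where $a_0=R$ and $l\ge1$. Let $i$ be the first index with $a_i<8s$, or let $i=l$ if there is none. Then $a_{i-1}\ge8s$ and $d(x_i,y)\le\min\{8s,a_{i-1}/4\}$. Our ball therefore lies in the ball about $x_i$ of radius
\[
d(x_i,y)+2s\le\min\{10s,\ a_{i-1}/2\}.
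\]
By \eqref{eq:sparse}, it held at most $5s$ points just before $x_i$ was chosen. At most $8s$ points were chosen from $x_i$ up to and including $y$. The total is at most $13s$. \qed

\end{document}
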